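# Nearly Tight Bounds on the Number of Rounds of Parallel Shortest-Path Queries in Mixed Models of Flow Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**—A mixed model with $m_0$ capacity-constrained edges and $m_1$ edges with BPR costs of degree $1/\mu\ge1$ is considered, $m=m_0+m_1$. We study randomized methods that learn the structure of the network only from shortest-path queries and make $P$ such queries in parallel in each round. Finding an equilibrium even within a factor of two is shown to require $\Omega\big((m_0^{1/2}+m_1^{1/(2+\mu)})/\ln(2mP)\big)$ rounds, already on series–parallel networks. For fixed relative accuracy, polynomially bounded data, and a sufficiently large polynomial $P$, a method is constructed that attains this bound up to logarithmic factors. Only the rounds of queries are counted. For the standard BPR functions, the resulting complexity is $\tilde\Theta(m^{4/9})$. It is also shown that, in the stable dynamics model, parallel queries improve the $MR/\sqrt N$ rate of dual mirror descent by at most a logarithmic factor as long as $N=O(\sqrt m/\ln(2mP))$.

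**Keywords:** equilibrium distribution of flows, mixed model, lower oracle bounds, parallel methods, shortest routes, center of gravity method.

## 1. INTRODUCTION

In a mixed model, some edges of a transportation network have cost functions, as in the Beckmann model. The others have hard capacities, as in the stable dynamics model [2]. Gasnikov, Gasnikova, and Nesterov [1] solve the dual of this model by mirror descent in $O(M^2R^2/\varepsilon^2)$ iterations. Universal methods obey the same estimate [3]. All these methods access the network through one operation: given edge costs, load the demand onto the shortest routes.

It is noted in [1] that this rate agrees with the lower oracle bounds and that an iteration can be distributed over the sources. However, those bounds concern sequential methods and general convex functions. Also, distributing an iteration does not reduce the number of iterations. We ask how far the number of *consecutive* steps can be reduced if each step may load the network for many cost vectors at once.

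For fixed relative accuracy, polynomially bounded data, and polynomially many queries per step, the answer is, up to logarithmic factors,
$$\nu=m_0^{1/2}+m_1^{1/(2+\mu)} .$$
Here $m_0$ is the number of edges with capacities, and $m_1$ is the number of edges with BPR costs of degree $1/\mu$. Thus the exponent is $1/3$ for linear costs, $4/9$ for the standard quartic costs, and $1/2$ for stable dynamics.

The parallel oracle model is due to Nemirovski [4]. For general Lipschitz convex functions of $d$ variables, his construction shows that the subgradient method is optimal for about $d^{1/3}$ rounds (see also [5]). Bubeck, Jiang, Lee, Li, and Sidford [6] extended this range to about $\sqrt d$ rounds by means of a specially designed "wall" function. These hard functions are built from random directions and are not given by networks. The sequential bound of Klein and Young [7] likewise concerns general packing problems.

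We reach the range $\sqrt m$, losing one logarithmic factor, with networks of identical edges. Our lower bound shares with [4, 8] the idea of a hidden random structure that is uncovered one layer per round. The comparison of series and parallel connections in it is in the spirit of [9].

For the upper bound, we use Gaussian smoothing [10], reweighting of samples in a ball [6, 11], and a search along a segment, as in [12]. The known parallel methods of [6, 11] depend on the Euclidean distance to the solution, which is too crude here (Remark 3); see [13] for $\ell_p$ variants. We use instead the center of gravity of a log-concave measure defined by the cost functions. Such centers were used for classification with a margin in [14]. The benefit of an $\ell_p$ radius, $p<2$, under Euclidean bounds on the gradients was established for sequential methods in [15].

Section 2 fixes the model and the oracle. The lower bounds are proved in Section 3. A method that nearly attains the first of them is given in Section 4. Section 5 discusses the scope of the results.

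## 2. DESCRIPTION OF THE PROBLEM AND OF THE PARALLEL ORACLE

We mostly follow the notation of [1]. Let $\Gamma=(V,E)$ be a directed graph with $m$ edges; parallel edges are allowed (see Remark 1). Each trip $w\in W$ is a source–sink pair with demand $d_w>0$. Denote by $Q\subset\mathbb R_+^E$ the polytope of edge flows obtained by distributing the demands over simple routes.

Every edge has parameters $\bar t_e,\bar f_e>0$. For the $m_0$ *capacity edges* $e\in E'$, put $\sigma_e(f_e)=\bar t_ef_e$. For the $m_1$ *BPR edges* $e\notin E'$, put
$$\tau_e(f_e)=\bar t_e\big(1+\gamma(f_e/\bar f_e)^{1/\mu}\big),\qquad \sigma_e(f_e)=\int_0^{f_e}\tau_e(z)\,dz .$$
The constants $\gamma>0$ and $\mu\in(0,1]$ are fixed. An equilibrium $f^*$ solves the problem
$$\Psi(f)=\sum_{e\in E}\sigma_e(f_e)\to\min_{f\in Q;\ f_e\le\bar f_e,\ e\in E'},\tag{1}$$
which is assumed to be feasible. The dual problem is
$$\Upsilon(t)=F(t)+\sum_{e\in E}c_e(t_e-\bar t_e)^{p_e}\to\min_{t\ge\bar t},\qquad F(t)=-\min_{f\in Q}\langle f,t\rangle .\tag{2}$$
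Here $p_e=1$ and $c_e=\bar f_e$ for $e\in E'$. For the other edges, $p_e=1+\mu$ and $c_e=\bar f_e(\gamma\bar t_e)^{-\mu}/(1+\mu)$. The optimal values satisfy $\Upsilon_*=-\Psi_*$, and Fenchel's inequality gives
$$\langle f^*,t\rangle-\sum_{e\in E}c_e(t_e-\bar t_e)^{p_e}\le\Psi_*,\qquad t\ge\bar t.\tag{3}$$

A flow $f\in Q$ is called a **$\delta$-solution** if
$$\Psi(f)\le(1+\delta)\Psi_*,\qquad f_e\le(1+\delta)\bar f_e,\quad e\in E'.$$

A *method* knows the demands and a numbered list of the edges with their types and parameters. It does not know their endpoints. A *query* is a vector $t\ge\bar t$. The answer is a *loading* $f(t)\in Q$, in which every trip is placed on one shortest route. Thus $F(t)=-\langle f(t),t\rangle$ and $-f(t)\in\partial F(t)$.

The method works in $N\ge1$ rounds. In each round, it chooses at most $P$ queries on the basis of the previous rounds and of its random bits. Its other computations are free.

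In Section 3 the oracle is stronger. It also lists all shortest routes of every trip as sequences of edge numbers. The loading is formed from this list by a fixed rule.

## 3. LOWER BOUNDS ON THE NUMBER OF ROUNDS

All edges of our construction are identical, and there are two variants:

- capacity edges with $\bar t_e=\bar f_e=1$, in which case we put $\rho=0$;
- BPR edges with $\bar t_e=1$ and $\bar f_e=\gamma^\mu$, so that $\tau_e(f_e)=1+f_e^{1/\mu}$, in which case we put $\rho=\mu$.

Set
$$K=\lceil\log_2(10mP)\rceil,\qquad L=64(N+2),\qquad S=KL\lceil(3KL)^\rho\rceil .$$

The network $\Gamma_1$ has sources $v_{j,0}$, $j=1,\dots,S$. Each of them sends a unit demand to a common sink. The edges are divided into $L$ levels, and level $i$ consists of:

- for each $j$, a *chain* of $3K$ edges in series from $v_{j,i-1}$ to $v_{j,i}$;
- for each $j$, a *ramp* of $K$ parallel edges from $v_{j,i}$ to a hub $b_i$;
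- one *bridge* of $K$ parallel edges from $b_i$ to the sink.

The network $\Gamma_2$ is the same, except that the ramps of level $N+2$ end at the sink. Thus the bridges are a bottleneck in $\Gamma_1$, while $\Gamma_2$ has a wide exit at level $N+2$.

In the *glued* versions of these networks, the vertices $v_{1,i},\dots,v_{S,i}$ are identified for every $i$. There is then one trip, with demand $S$, and its routes form a series–parallel network. Lemmas 1 and 2 hold for both versions.

The number of edges is
$$m'=KL(4S+1)\le30(KL)^{2+\rho}.\tag{4}$$
Suppose that $m'\le m$, and put the remaining $m-m'$ edges in a separate component. Number the $m'$ edges uniformly at random, in the same way in both networks.

**Lemma 1.** *For any method with $N$ rounds of $P$ queries, the following event has probability at least $0.9$. The method produces the same output on $\Gamma_1$ and $\Gamma_2$ and, if this output is a dual vector $t\ge\bar t$, the value $F(t)$ is the same for both networks.*

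**Proof.** Let $1\le k\le N+1$. Call a vector $t$ *$k$-blocked* if, in both networks, all shortest routes lie in levels $1,\dots,k$. These levels are identical in $\Gamma_1$ and $\Gamma_2$. Hence the answer to a $k$-blocked query is the answer for the network truncated after level $k$.

Condition on the numbers of the edges in the levels below $k$, and fix $t$. Let $\theta>0$ be a median of the components of $t$ over the numbers left for the levels $k,\dots,L$. Any given $K$ edges of these levels receive a uniformly random $K$-subset of these numbers. Therefore, all their costs exceed $\theta$ with probability at most $2^{-K}$. Likewise, all their costs are below $\theta$ with probability at most $2^{-K}$.

Apply the first estimate to the $S$ ramps and the bridge of level $k$. Apply the second to each third of each chain of level $k+1$. With probability at least $1-(4S+1)2^{-K}$, we obtain both of the following:

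- from every $v_{j,k}$, the sink can be reached through level $k$ at cost at most $2\theta$;
- every chain of level $k+1$ costs at least $3\theta$.

A route that goes beyond level $k$ traverses such a chain starting from some $v_{j,k}$, so it is not shortest. Thus $t$ is $k$-blocked.

Now consider an auxiliary run in which the queries of round $k$ are answered from the network truncated after level $k$. Regard a dual output as a query of round $N+1$. In this run, the queries of round $k$ depend only on the random bits and on the numbers in the levels below $k$. Hence, for every $k$, all queries of round $k$ are $k$-blocked, except with total probability
$$(NP+1)(4S+1)2^{-K}\le mP\,2^{-K}\le0.1 .$$
Outside this exceptional event, induction on $k$ shows that the actual runs on both networks coincide with the auxiliary run. ∎

**Lemma 2.** *Put $B=3KLS/8$. Problem (1) is feasible on both networks, and $\Psi_*(\Gamma_2)\le B/4$. On $\Gamma_1$, every $f\in Q$ with $f_e\le2\bar f_e$ for $e\in E'$ satisfies $\Psi(f)\ge B$.*

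**Proof.** On $\Gamma_2$, send the $j$th unit along the $j$th chains to level $N+2$ and then along its own ramp. Every edge used carries one unit, and $\sigma_e(1)\le3/2$. Therefore,
$$\Psi_*(\Gamma_2)\le\tfrac32S\big(3K(N+2)+1\big)\le6SK(N+2)=B/4 .$$

On $\Gamma_1$, feasibility is an issue only for $\rho=0$. In that case $S=KL$, and each unit can use its own chains, ramp, and bridge edge.

Take a flow $f$ as in the statement. If at least half of the demand goes beyond level $L/4$, then the free-flow times alone give $\Psi(f)\ge(S/2)(3KL/4)=B$.

Otherwise, more than $S/2$ units cross the $KL/4$ bridge edges of the first $L/4$ levels. Their mean load is then $z>2(3KL)^\rho$. For $\rho=0$, this contradicts $f_e\le2$. For $\rho=\mu$, Jensen's inequality and $2^{1/\mu}\ge1+1/\mu$ give
$$\Psi(f)\ge\frac{KL}4\cdot\frac{z^{1+1/\mu}}{1+1/\mu}\ge\frac S2\cdot\frac{2^{1/\mu}\cdot3KL}{1+1/\mu}\ge B.\qquad∎$$

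**Theorem 1.** *Suppose that a method with $N$ rounds of $P$ queries solves one of the following problems, with probability at least $2/3$, on every model with $m_0$ capacity edges and $m_1$ BPR edges:*

*(a) find a $1$-solution;*

*(b) find $t\ge\bar t$ with $\Upsilon(t)-\Upsilon_*\le\Psi_*/2$.*

*Then*
$$N>\frac{m_0^{1/2}+m_1^{1/(2+\mu)}}{2400\,\lceil\log_2(10mP)\rceil}.$$
*This remains true if success is required only on models with one trip whose routes form a series–parallel network of identical edges.*

**Proof.** Assume that $N\le\nu/(2400K)$. Choose the type of edges that corresponds to the larger term of $\nu$, and let $m_i$ be the number of edges of this type. Then
$$KL\le192NK\le m_i^{1/(2+\rho)}/6,$$
so $m'\le m_i$ by (4). Use the glued networks, and place the missing edges of both types in the separate component.

(a) By Lemma 2, a $1$-solution has $\Psi\ge B$ on $\Gamma_1$ and $\Psi\le B/2$ on $\Gamma_2$. The function $\Psi$ is the same in both cases, so no vector is a $1$-solution of both models. On the other hand, by Lemma 1, the two outputs coincide and are both correct with probability at least $1-1/3-1/3-0.1>0$. This is a contradiction.

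(b) On the event of Lemma 1, the output satisfies
$$\Upsilon_{\Gamma_1}(t)=\Upsilon_{\Gamma_2}(t)\ge-\Psi_*(\Gamma_2)\ge-\Psi_*(\Gamma_1)/4 .$$
Hence, for some numbering of $\Gamma_1$, with probability at least $0.9$,
$$\Upsilon(t)-\Upsilon_*\ge\tfrac34\Psi_* .\tag{5}$$
This is again a contradiction. ∎

The version with many sources gives a bound in the parameters used in [1].

**Theorem 2.** *Let $M,R>0$, $K=\lceil\log_2(10mP)\rceil$, and $N\le\sqrt m/(430K)$. Consider any method with $N$ rounds of $P$ queries that outputs a vector $t\ge\bar t$. There is a model with $m$ edges and $E'=E$ such that $\|f\|_2\le M$ on $Q$, some solution $t^*$ of (2) satisfies $\frac12\|t^*-\bar t\|_2^2\le R^2$, and, with probability at least $0.9$,*
$$\Upsilon(t)-\Upsilon_*\ge\frac{MR}{70\sqrt{NK}} .$$

**Proof.** Take the unglued network $\Gamma_1$ with $\rho=0$. Then $S=KL\le192NK$ and $m'\le5S^2\le m$.

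Every chain or ramp edge carries at most one unit, and a route has at most $3S+1$ such edges. The total flow on the bridges is $S$. Hence, for $f\in Q$,
$$\|f\|_2^2\le S(3S+1)+S^2\le5S^2 .$$

Set $t_e^*=1+3K(L-i)$ on the bridge of level $i$, and $t_e^*=1$ on all other edges. All routes then have length $3KL+2$. The feasible flow from Lemma 2 saturates all bridges, so this flow and $t^*$ are optimal by complementary slackness. We have
$$\tfrac12\|t^*-\bar t\|_2^2\le\tfrac12S(3S)^2=\tfrac92S^3,\qquad \Psi_*=\sum_{i=1}^LK(3Ki+2)\ge\tfrac32S^2 .$$

Multiply the demands and capacities by $M/\sqrt{5S^2}$, and the times by $R/\sqrt{9S^3/2}$. The proof of (5) is unaffected by this change of units. It bounds the error from below by
$$\frac98S^2\cdot\frac{MR}{\sqrt{45S^5/2}}\ge\frac{MR}{5\sqrt S}\ge\frac{MR}{70\sqrt{NK}}.\qquad∎$$

Mirror descent [1] achieves the error $O(MR/\sqrt N)$ with $P=1$. In the range of Theorem 2, parallel queries can therefore save at most a factor $O(\ln(2mP))$ in the number of iterations.

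## 4. A METHOD THAT NEARLY ATTAINS THE LOWER BOUND

Let $0<\delta\le1$, and let all $\bar t_e,\bar f_e,d_w$ belong to $[1/U,U]$, where $U\ge2$. Put $\Xi=mU/\delta$. The constants in this section may depend on $\gamma$ and $\mu$.

Since $U^{-2}\le\Psi_*\le\Xi^{O(1)}$, a geometric grid of $O(\delta^{-1}\ln\Xi)$ numbers contains a number in $[(1+\delta/2)\Psi_*,(1+\delta)\Psi_*]$. We run one copy of the procedure below for each grid point, with all copies in parallel. A copy stops if one of its steps is undefined or requires an inadmissible query.

It suffices to analyze the copy with the right guess. Choose the unit of time so that this guess equals $1$. Then
$$\Psi_*\le1-\delta/3,\qquad 1\le(1+\delta)\Psi_* .$$

With a sufficiently large constant $C$, set
$$A=C\sqrt{\ln\Xi},\qquad s=24A\nu/\delta,\qquad \lambda=2/(\mu\delta),\qquad N_1=\lceil3\nu\lambda\rceil,$$
$$\beta=\sqrt2\,s\ln(6N_1),\qquad \eta=\delta/(64\beta),\qquad N=N_1+\lceil8\beta\ln(8/\delta)\rceil .$$
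Define $\kappa_e>0$ by $c_e(\kappa_es)^{p_e}=1/\nu$, and introduce new dual variables $u$:
$$t_e(u)=\bar t_e+\kappa_eu_e,\qquad H(u)=\frac1\nu\sum_{e\in E}|u_e/s|^{p_e},\qquad \mathcal L(f,u)=H(u)-\langle f,t(u)\rangle .$$
For $u\ge0$, the value $H(u)$ equals the sum in (2). Put
$$Y=[0,s\nu\lambda]^E,\qquad Y_\lambda=\{u\ge0:H(u)\le\lambda\}\subset Y .$$

The definition of $\nu$ gives
$$H\big((s/\nu)\mathbf 1\big)=m_0/\nu^2+m_1/\nu^{2+\mu}\le1 .$$
Applying (3) at this point, we find $(s/\nu)\langle f^*,\kappa\rangle\le2$, that is,
$$A\langle f^*,\kappa\rangle\le\delta/12 .\tag{6}$$

Extend $F$ to $\mathbb R^E$ by the formula in (2), and let $f(t)$ denote a corresponding minimizer. For a standard Gaussian vector $\xi\in\mathbb R^E$, set
$$G(u)=1+H(u)+\mathsf E\,F\big(t(u+A\mathbf 1+\xi)\big),\qquad \tilde f(u)=\mathsf E\,f\big(t(u+A\mathbf 1+\xi)\big).$$
The minimizer is unique almost surely. The expectation in $G$ is a smooth convex function with partial derivatives $-\kappa_e\tilde f_e(u)$. Therefore,
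$$G(v)-G(u)\ge\mathcal L(\tilde f(u),v)-\mathcal L(\tilde f(u),u).\tag{7}$$
Moreover, for $u\in Y$,
$$\delta/4\le G(u)\le1+\mathcal L(\tilde f(u),u)+\eta .\tag{8}$$

The left inequality in (8) follows from $F(t)\ge-\langle f^*,t\rangle$, (3), and (6). To obtain the right one, let $D$ be the total demand, so that $0\le f_e\le D$ on $Q$. Then
$$G(u)-1-\mathcal L(\tilde f(u),u)\le D\sum_e\kappa_e\,\mathsf E\max\{0,-A-\xi_e\}\le D\|\kappa\|_1e^{-A^2/2},$$
which is at most $\eta$ for large $C$. In particular, $G(0)\le2$.

The next lemma is a variant of the reweighting technique of [6, 11].

**Lemma 3.** *Let $\mathcal T$ be the set of points within Euclidean distance $1$ of a segment in $Y$. After one round of $\Xi^{O(1)}$ queries, one can define vectors $\hat f(u)$, $u\in\mathcal T$, in the convex hull of the loadings received such that, with probability at least $1-1/(10N)$,*
$$|\mathcal L(\hat f(u),v)-\mathcal L(\tilde f(u),v)|\le\eta\qquad\text{for all }u\in\mathcal T,\ v\in Y.\tag{9}$$

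**Proof.** It suffices to ensure that $\|\hat f(u)-\tilde f(u)\|_2\le4\zeta$, where $\zeta=\eta/(4\max_{v\in Y}\|t(v)\|_2)$.

Place points on the segment at distances at most $1$ apart. For each such point $q$, query $b$ groups of $n$ vectors $t(q+A\mathbf 1+\xi^j)$ with independent standard Gaussian $\xi^j$. Denote the answers by $f^j$.

Fix $u\in\mathcal T$ and a point $q$ with $\|u-q\|_2\le2$. Put
$$\omega_j=\exp\big(\langle u-q,\xi^j\rangle-\tfrac12\|u-q\|_2^2\big).$$
Then $\mathsf E\omega_j=1$, $\mathsf E\omega_j^2\le e^4$, and $\mathsf E\,\omega_jf^j=\tilde f(u)$. The diameter of $Q$ is at most $D\sqrt m$.

Take $n=\lceil32e^4\max\{1,D^2m/\zeta^2\}\rceil$. By Chebyshev's inequality, with probability at least $3/4$, a group satisfies
$$\frac1n\sum_j\omega_j\ge\frac12,\qquad \Big\|\frac1n\sum_j\omega_j\big(f^j-\tilde f(u)\big)\Big\|_2\le\frac\zeta2 .$$
In this case its estimate $\sum_j\omega_jf^j/\sum_j\omega_j$ has error at most $\zeta$. By Hoeffding's inequality, more than half of the groups have this property, except with probability $e^{-b/8}$. Select an estimate that lies within $2\zeta$ of more than half of the estimates. Its error is at most $3\zeta$.

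The total variation distance between two standard Gaussian laws does not exceed the distance between their means. Hence $\tilde f$ is $D\sqrt m$-Lipschitz. Apply the above construction on a $\zeta/(D\sqrt m)$-net of $\mathcal T$, and extend $\hat f$ to $\mathcal T$ by taking the nearest point of the net. The net has $\exp O(m\ln\Xi)$ points, so $b=O(m\ln\Xi)$ makes the failure probability at most $1/(20N)$.

Both the number of queries and $N$ are bounded by $(A\Xi)^{O(1)}$, with an exponent independent of $C$. A query is admissible if $\xi^j\ge-A\mathbf 1$, which fails with probability at most $me^{-A^2/2}$. For large $C$, all queries are therefore admissible with probability at least $1-1/(20N)$. ∎

We now describe the procedure. Let $\pi$ be the probability measure on $\mathbb R^E$ with density proportional to $e^{-\nu H(u)}$. Start from $x=0$ and $\mathcal K=\mathbb R^E$, and perform $N$ rounds of the following form.

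**Step 1.** Let $z$ be the center of gravity of $\pi$ restricted to $\mathcal K$, and let $\bar z$ be its projection onto $Y$. Apply Lemma 3 to the segment $[x,\bar z]$.

**Step 2.** Choose $x^+\in\mathcal T\cap Y$ such that the function $\ell=\mathcal L(\hat f(x^+),\cdot)$ satisfies
$$\ell(x^+)\le\min_{\mathcal T\cap Y}\ell+2\eta .$$
Let $y$ minimize $\ell$ on $\mathcal T\cap Y$, and put $\Delta=1+\ell(y)$. Find a vector $g$ with
$$\ell(v)\ge\ell(y)+\langle g,v-y\rangle\ \ (v\in Y),\qquad \langle g,v-y\rangle\ge0\ \ (v\in\mathcal T).\tag{10}$$

**Step 3.** If $\|g\|_2>\Delta/\beta$, make a *descent*: replace $x$ by $x^+$. Otherwise, make a *cut*: replace $\mathcal K$ by
$$\mathcal K\cap\{v:\langle\tilde g,v-z\rangle\le0\},$$
where $\tilde g_e=0$ if $g_e(z_e-\bar z_e)<0$ and $\tilde g_e=g_e$ otherwise.

Let $Q_N$ be the convex hull of the loadings received by all copies. The output is a minimizer of $\Psi$ over the flows in $Q_N$ that satisfy $f_e\le(1+\delta)\bar f_e$ for $e\in E'$.

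**Theorem 3.** *Let all $\bar t_e,\bar f_e,d_w$ lie in $[1/U,U]$, $U\ge2$, and let $0<\delta\le1$. With probability at least $0.9$, the method returns a $\delta$-solution. It uses*
$$O\Big(\frac{m_0^{1/2}+m_1^{1/(2+\mu)}}{\delta}\,\ln^{5/2}\frac{mU}{\delta}\Big)$$
*rounds of $(mU/\delta)^{O(1)}$ queries.*

**Proof.** The counts follow from the definition of $N$ and from Lemma 3. With probability at least $0.9$, inequality (9) holds in all rounds; assume that it does.

Step 2 can be carried out. Indeed, a minimizer $u$ of $G$ on $\mathcal T\cap Y$ also minimizes $\mathcal L(\tilde f(u),\cdot)$ there, by the first-order optimality condition. By (9), it can be taken as $x^+$. Conditions (10) are the optimality conditions for $y$, and they apply because $x\in Y$ is an interior point of $\mathcal T$.

Since $\mathcal T$ contains $\bar z$ and the unit ball around $x$, (10) implies
$$\langle g,\bar z-y\rangle\ge0,\qquad \ell(x)-\ell(y)\ge\langle g,x-y\rangle\ge\|g\|_2 .\tag{11}$$

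*The number of descents.* By (8), (9), and the choice of $x^+$,
$$\Delta\ge G(x^+)-4\eta\ge G(x^+)/2>0 .$$
In a descent, (7), (9), and (11) yield
$$G(x)-G(x^+)\ge\ell(x)-\ell(y)-4\eta\ge\frac{G(x^+)}{2\beta}-\frac{\delta}{16\beta}\ge\frac{G(x^+)}{4\beta}.$$
Since $G(0)\le2$ and $G\ge\delta/4$, there are at most $8\beta\ln(8/\delta)$ descents. Hence there are at least $N_1$ cuts.

*A sufficient condition for a $\delta$-solution.* Let $f\in Q$ satisfy $\mathcal L(f,u)\ge-1$ for all $u\in Y_\lambda$. We show that $f$ is a $\delta$-solution.

For $e\in E'$, take $u$ supported on $e$ with $H(u)=\lambda$. This gives $\lambda(f_e/\bar f_e-1)\le1$, so $f_e\le(1+\delta)\bar f_e$.

Next, take $u$ with $u_e=0$ on $E'$ and $t_e(u)=\tau_e(f_e)$ on the other edges. Then
$$-\mathcal L(f,u)=\Psi(f),\qquad \langle f,t(u)-\bar t\rangle=(1+\mu)H(u).$$
If $H(u)>\lambda$, choose $\theta<1$ with $H(\theta u)=\theta^{1+\mu}H(u)=\lambda$. We would obtain
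$$-\mathcal L(f,\theta u)\ge(1+\mu)\theta H(u)-\lambda\ge\mu\lambda>1,$$
contrary to the assumption. Therefore $u\in Y_\lambda$, and $\Psi(f)\le1\le(1+\delta)\Psi_*$.

*A set that survives the cuts.* Suppose that $Q_N$ contains no $\delta$-solution. By the preceding condition and the minimax theorem, there is a point $u^\circ\in Y_\lambda$ such that $\mathcal L(f,u^\circ)<-1$ for all $f\in Q_N$. In particular, $\ell(u^\circ)<-1$ in every round.

Consider a cut. Since $Y$ is a box, $(z_e-\bar z_e)(\bar z_e-u^\circ_e)\ge0$. The definition of $\tilde g$ then gives $\tilde g_e(z_e-u_e^\circ)\ge g_e(\bar z_e-u_e^\circ)$ for every $e$. Using (11) and (10), we obtain
$$\langle\tilde g,z-u^\circ\rangle\ge\langle g,y-u^\circ\rangle\ge\ell(y)-\ell(u^\circ)>\Delta\ge\beta\|\tilde g\|_2 .$$
In particular, $\tilde g\ne0$. After the first $N_1$ cuts, with vectors $\tilde g^1,\dots,\tilde g^{N_1}$, the set $\mathcal K$ contains $u^\circ+\mathcal C$, where
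$$\mathcal C=\{v:|\langle\tilde g^k,v\rangle|\le\beta\|\tilde g^k\|_2,\ k=1,\dots,N_1\}.$$

*Comparison of measures.* We use two facts about log-concave distributions [16, Section 5]:

(i) a half-space containing the center of gravity has probability at least $1/e$;

(ii) if a real log-concave random variable satisfies $\mathsf EX^2\le1$, then $\mathsf P(|X|>r)\le e^{1-r}$ for $r>1$.

Apply (i) to the half-space removed by each cut. After $N_1$ cuts,
$$\pi(\mathcal K)\le(1-1/e)^{N_1}\le e^{-1.37\nu\lambda}.$$

Under $\pi$, the coordinates are independent and symmetric. Their variances are $s^2\Gamma(3/p_e)/\Gamma(1/p_e)\le2s^2$, where $\Gamma(\cdot)$ is Euler's function. By (ii), each slab in the definition of $\mathcal C$ misses a mass of at most $e/(6N_1)$. Thus $\pi(\mathcal C)\ge1/2$.

For $1\le p\le2$, we have $|a+b|^p+|a-b|^p\le2|a|^p+2|b|^p$. Together with the inequality of arithmetic and geometric means, this gives
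$$\tfrac12\big(e^{-\nu H(u^\circ+v)}+e^{-\nu H(u^\circ-v)}\big)\ge e^{-\nu H(u^\circ)}e^{-\nu H(v)} .$$
Integrating over the symmetric set $\mathcal C$, we find
$$\pi(\mathcal K)\ge\pi(u^\circ+\mathcal C)\ge e^{-\nu H(u^\circ)}\pi(\mathcal C)\ge\tfrac12e^{-\nu\lambda}.$$

The two estimates of $\pi(\mathcal K)$ are incompatible, because $0.37\nu\lambda\ge0.74>\ln2$. Hence $Q_N$ contains a $\delta$-solution, and the output is one. ∎

The networks of Theorem 1 have $U=O(m)$. Combining the two theorems gives the following result.

**Corollary 1.** *Fix $\delta\in(0,1]$. Let $U$ be a sufficiently large polynomial in $m$, and let $P$ be a sufficiently large polynomial in $m$ and $U$. The least number of rounds in which a $\delta$-solution can be found with probability $2/3$ lies between $\Omega(\nu/\ln m)$ and $O(\nu\ln^{5/2}m)$. In particular, it is $\tilde\Theta(m^{4/9})$ for the Beckmann model with $\mu=1/4$ and $\tilde\Theta(\sqrt m)$ for the stable dynamics model.*

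## 5. FINAL REMARKS

**Remark 1.** Parallel edges are not essential. Replace each edge by two edges in series, each with half the free-flow time. A query to the new network is simulated by one query to the old one, so only the constants in Theorems 1 and 2 change.

**Remark 2.** At fixed relative accuracy, parallel queries do give a polynomial gain. Take $m$ parallel edges of either type from Section 3 and demand $m$. A convex combination of $N$ loadings uses at most $N$ edges, and a $1$-solution needs at least $m/4$ of them. Thus a method that computes one loading per iteration and averages them, as in formula (9) of [1], needs $\Omega(m)$ iterations. Corollary 1 shows how much of this can be saved.

**Remark 3.** In the variables of Section 4, for BPR edges alone and fixed $\delta$, the smoothing radius is $1$ and the Euclidean radius of $Y_\lambda$ is about $m^{1/(1+\mu)}$. The estimates of [6, 11] grow as the $2/3$ power of the ratio of these radii, which corresponds to the exponent $8/15$ for $\mu=1/4$. The measure $\pi$ brings it down to $4/9$. The proof of Theorem 3 uses only that $Q$ is a polytope in $\mathbb R_+^E$ and that $Q$ and $\Psi_*$ have polynomially bounded scales. So, for fixed $\delta$, series–parallel networks are as hard as arbitrary polytopes of this kind, up to logarithmic factors.

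**Remark 4.** Theorems 1 and 2 cover the methods of [1, 3], the Frank–Wolfe method, cutting-plane methods, and column generation by shortest routes. Different sources may use different cost vectors, provided that all these vectors are counted in $P$. The theorems do not apply to algorithms that read the graph directly.

**Remark 5.** Theorem 3 counts only queries. We claim no polynomial bound on the other computations of the method. We also do not know whether the factor $1/\delta$ in it can be reduced.
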